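# Limits of LTI output feedback for low-pass PDE actuators with an unknown time scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PDE-ODE cascades in which a stabilizable and detectable ODE plant is driven by a stable single-input single-output actuator. The time constant of the actuator is known only to lie in an interval $[a,b]\subset(0,\infty)$. We ask for which intervals one linear time-invariant (LTI) controller, measuring the plant output, can stabilize the cascade. The actuator is a regular linear system that is low-pass in a precise sense: roughly, it has no unstable zeros, a steadily decreasing gain and no dead time. Let $G$ be its transfer function and put $\nu(s)=-sG'(s)/G(s)$. We prove that every interval can be handled if and only if the plant has no poles in the open right half-plane, or it has no zeros there and $\int_1^\infty dr/(r\nu(r))=\infty$. When the integral converges and the plant has just one simple pole $p$ and no zeros in that half-plane, we determine exactly which intervals can be handled. The answer comes from a conformal map onto the plane slit along the root locus of the actuator. For the heat actuator $G(s)=1/\cosh\sqrt s$, it is $\sqrt b-\sqrt a<4/\sqrt p$.

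## 1 Introduction

Suppose that an unstable ODE plant receives its input through a stable PDE actuator, such as a heat-conducting rod. The form of the PDE is often known better than its time scale, which depends on a diffusivity or a length. The actuator transfer function is then $G(\tau s)$, with $G$ known and $\tau$ unknown. We call an interval $[a,b]$ *tolerable* if one LTI output feedback controller exponentially stabilizes the cascade for every $\tau\in[a,b]$. Our aim is to find the tolerable intervals.

Krstic [7] compensated a heat actuator by backstepping and proved robustness to small errors in the diffusion coefficient. Robust output feedback for delay and diffusion actuators was developed in [14]. Natarajan [10] used a Sylvester equation to treat stable actuators given by any regular linear system (RLS). He showed that his controllers remain stabilizing when the actuator generator $A$ is replaced by $(1+\delta)A$ with $\delta$ small. The Sylvester approach has since been extended to PDE plants [3]. These works analyse particular controllers. They do not say whether the smallness of $\delta$ is a feature of the design or of the cascade itself.

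Limits that apply to all LTI controllers are known for other parameters. The optimal gain margin was found by conformal mapping [6], and families that are affine in a parameter can be treated by analytic interpolation [2]. The work closest to ours is that of Middleton and Miller [9]. They showed that a real unstable pole $p$ limits the delay margin to $2/p$, and that this is sharp in the one-pole minimum-phase case. For later bounds see [13]. On the other hand, high gain stabilizes compact families of minimum-phase rational plants with fixed relative degree and fixed sign of the high-frequency gain [8]. A heat actuator lies between these cases, since it has neither zeros nor dead time but its relative degree is infinite. We know of no earlier exact margin for such an actuator, and of no criterion separating the two behaviours.

The heat actuator $G(s)=1/\cosh\sqrt s$ illustrates our approach. Consider
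$$\Phi(s)=1\Big/\cosh\Big(\sqrt{as}+2\,\mathrm{artanh}\sqrt{s/p}+2\arctan\sqrt{s/p}\Big). \tag{1.1}$$
This function is bounded and analytic in the right half-plane and vanishes at $p$. At each frequency $\omega$ it equals $G(i\tau\omega)$ for some $\tau$ with $\sqrt a<\sqrt\tau\le\sqrt a+4/\sqrt p$. A homotopy shows that a controller tolerating all these $\tau$ would also stabilize the plant driven by $\Phi$. This is impossible, because $\Phi$ cancels the unstable pole. The device of a fictitious actuator that cancels the pole is taken from [9], where it is an all-pass factor. We construct such a function for general low-pass actuators from the root locus. We then show that the resulting bound is sharp by approximating the loop transfer function $-1/\Phi$.

Section 2 states the assumptions and reduces the problem to function theory. Section 3 constructs the conformal maps. In Section 4 we find the tolerable intervals for plants with one simple pole and no zeros in the open right half-plane, when $\int_1^\infty dr/(r\nu(r))<\infty$. In Section 5 we decide, for plants with arbitrary poles and zeros, when all intervals are tolerable. For actuators that are products of first-order lags, we also treat the perturbation in the exact form used in [10]. Section 6 contains examples. Throughout, the controller may measure the whole plant state and the actuator output, but not the internal state of the actuator.

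*Notation:* $\mathbb C^+$ is the open right half-plane, $\overline{\mathbb C^+}$ is its closure in $\mathbb C$, and $Q$ is the open first quadrant. Limits $s\to\infty$ are taken in $\overline{\mathbb C^+}$. A function $f$ is *real* if $f(\bar s)=\overline{f(s)}$. Analytic or meromorphic on $\overline{\mathbb C^+}$ means on a neighbourhood of it. A rational function is *stable* if it is bounded on $\mathbb C^+$.

## 2 Cascade systems and their loops

We use the terminology of RLSs from [10], [15]. The cascade is
$$\dot w=Ew+FC_\Lambda z,\qquad \tau\dot z=Az+Bu,\qquad y=Mw+HC_\Lambda z. \tag{2.1}$$
Here $E,F,M,H$ are real matrices and $(A,B,C)$ is a regular triple. The signals $u$ and $C_\Lambda z$ are scalar, while $y$ may be a vector. The transfer function from $u$ to $y$ is $PG_\tau$, where
$$P(s)=M(sI-E)^{-1}F+H,\qquad G(s)=C_\Lambda(sI-A)^{-1}B,\qquad G_\tau(s)=G(\tau s).$$
The following two assumptions are in force throughout.

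**Assumption 2.1.** $(E,F)$ is stabilizable, $(M,E)$ is detectable and $P\not\equiv0$.

The stable real rational functions form a principal ideal domain. Hence $P=NP_0$, where $P_0$ is scalar and $N$ is a stable column with a stable left inverse $N^\dagger$. By the poles and zeros of $P$ in $\overline{\mathbb C^+}$ we mean those of $P_0$.

**Assumption 2.2.** $A$ is exponentially stable. The function $G$ is real, has no zeros in $\overline{\mathbb C^+}$ and satisfies $G(0)=1$. The function $\nu(s)=-sG'(s)/G(s)$ satisfies
$$\operatorname{Re}\nu>0\ \text{ on }\overline{\mathbb C^+}\setminus\{0\},\qquad \liminf_{s\to\infty}\operatorname{Re}\nu(s)>0,\qquad \lim_{s\to\infty}\nu(s)/s=0 .$$

Note that $-\operatorname{Re}\nu(i\omega)$ is the slope of the Bode magnitude plot, and that the last condition excludes dead time. The conditions on $G$ hold for every nonempty finite or infinite product
$$G(s)=\prod_k(1+s/\lambda_k)^{-1},\qquad \lambda_k>0,\quad \sum_k1/\lambda_k<\infty, \tag{2.2}$$
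since then $\nu(s)=\sum_k s/(s+\lambda_k)$.

Let $\psi=-\log G$ with $\psi(0)=0$. Then $\psi'=\nu/s$ is bounded on $\overline{\mathbb C^+}$ and $\psi(s)=o(s)$. In polar coordinates $s=re^{i\theta}$,
$$r\,\partial_r\operatorname{Re}\psi=\partial_\theta\operatorname{Im}\psi=\operatorname{Re}\nu. \tag{2.3}$$
For $r>0$ let $c(r)>0$ be the infimum of $\operatorname{Re}\nu(s)$ over $s\in\overline{\mathbb C^+}$ with $|s|\ge r$. Then
$$\operatorname{Re}\psi(ks)-\operatorname{Re}\psi(s)\ge c(|s|)\log k\qquad(k\ge1,\ s\neq0). \tag{2.4}$$
So $|G|$ decreases strictly along rays, $|G|\le1$, and $G(s)\to0$ as $s\to\infty$. Harnack's inequality for $\operatorname{Re}\nu$ gives
$$\nu(kr)\le k\nu(r)\quad(k\ge1),\qquad \tfrac12\nu(r)\le\operatorname{Re}\nu(re^{i\theta})\le2\nu(r)\quad(|\theta|\le\pi/6). \tag{2.5}$$
Define
$$\mathcal I=\int_1^\infty\frac{dr}{r\,\nu(r)} .$$
By (2.5), the tail of this integral beyond $r$ is at least $1/\nu(r)$. Hence $\nu(r)\to\infty$ if $\mathcal I<\infty$.

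**Definition 2.3.** Let $0<a<b<\infty$. The interval $[a,b]$ is *tolerable* if there is one RLS whose feedback interconnection with (2.1) is exponentially stable for every $\tau\in[a,b]$. A *loop* for $[a,b]$ is a meromorphic function $L$ on $\overline{\mathbb C^+}$ such that $L(s)\to0$ as $s\to\infty$ and $1+LG_\tau$ has no zeros in $\overline{\mathbb C^+}$ for any $\tau\in[a,b]$.

Suppose that $L$ has these properties, except that it is merely bounded near infinity. Then, for fixed $n\ge1$ and small $\varepsilon>0$, the *filtered* function $L/(1+\varepsilon s)^n$ is a loop. Indeed, $|LG_\tau|\le1/2$ outside a compact set, and on that set the filter tends uniformly to 1.

We need two facts from [12], [15]. If the interconnection of two RLSs is exponentially stable, its four closed-loop transfer functions are bounded and analytic on a half-plane $\operatorname{Re}s>-\varepsilon$. Conversely, if both systems are stabilizable and detectable and these functions are bounded and analytic on $\mathbb C^+$, the interconnection is exponentially stable.

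The cascade (2.1) is stabilizable by [10, Theorem 3.4], because $(E,F)$ is stabilizable and $G_\tau$ does not vanish at the unstable eigenvalues of $E$. It is detectable because $(M,E)$ is detectable and $A$ is stable.

**Lemma 2.4.**

(i) If $[a,b]$ is tolerable, there is a loop for $[a,b]$ with a pole at each pole of $P$ in $\mathbb C^+$ and a zero at each zero of $P$ in $\mathbb C^+$.

(ii) Suppose that a real rational loop $L$ for $[a,b]$ has no poles or zeros on $i\mathbb R$, and that its poles and zeros in $\mathbb C^+$ include those of $P$, with multiplicity. Then $[a,b]$ is tolerable, with a strictly proper finite-dimensional controller.

*Proof.* (i) Write the controller as $\hat u=-K\hat y$. Put $L=KP$ and $S=(1+LG_\tau)^{-1}$. The functions $S$, $SK$ and $SPG_\tau$ are bounded and analytic on $\overline{\mathbb C^+}$. So $K$ and $L$ continue meromorphically, and $1+LG_\tau$ has no zeros.

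At a pole of $P$ we must have $S=0$, so $L$ has a pole there. The identity $1-S=(SK)PG_\tau$ shows that $L$ vanishes at the zeros of $P$. It also shows that $S\to1$ at infinity. Hence $K$ and $L$ are bounded near infinity, and filtering gives the required loop.

(ii) We first insert the imaginary poles and zeros of $P$ into $L$, one conjugate pair at a time. Let $i\omega_0$, with $\omega_0>0$, be a zero (respectively a pole) of $P$ of order $m$. By (2.4), the set
$$J=\{-1/(L(i\omega_0)G(i\tau\omega_0)):\tau\in[a,b]\}$$
is a Jordan arc. It misses $0$, $1$ and $\infty$. Map the unit disc conformally onto the complement of $J$ in the sphere, so that $0$ goes to $0$ (respectively $\infty$) and some $r\in(0,1)$ goes to $1$.

There is a rational function $\chi$ with the same values at $0$ and $r$ that omits $J$ on the closed disc of radius $r$. To obtain it, send a point of $J$ to infinity by a Möbius map, take a Taylor polynomial of high degree, correct it by a small linear term, and undo the Möbius map. Put
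$$X(s)=\chi\Big(\frac{r s^m}{(s+1)^m}\Big),\qquad X_\varepsilon(s)=X\Big(\frac{s-i\omega_0}{\varepsilon}\Big)\,\overline{X\Big(\frac{\bar s-i\omega_0}{\varepsilon}\Big)} .$$

The real rational function $LX_\varepsilon$ is a loop provided that $X_\varepsilon$ never equals $-1/(LG_\tau)$. Near $i\omega_0$ the latter function is close to $J$. There, for small $\varepsilon$, the values of $X_\varepsilon$ are close in the spherical metric to a fixed compact set disjoint from $J$. The point $-i\omega_0$ is symmetric. Away from $\pm i\omega_0$ we have $X_\varepsilon\to1$ uniformly, while $-1/(LG_\tau)$ stays away from 1.

So $LX_\varepsilon$ is a loop for small $\varepsilon$. It has the required zero or pole at $\pm i\omega_0$, and its order at the other poles and zeros of $P$ is that of $L$. If $\omega_0=0$, then $J$ is a real point. In that case take for $\chi$ a real Möbius map with $\chi(\infty)\in J$, and use only the first factor of $X_\varepsilon$.

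After these steps and filtering, $K=(L/P_0)N^\dagger$ is strictly proper. The closed-loop transfer functions are
$$S,\qquad (SL/P_0)N^\dagger,\qquad SP_0G_\tau N,\qquad SLG_\tau NN^\dagger.$$
They are bounded and analytic on $\mathbb C^+$, because $S$ vanishes at the poles of $L$ and $SL$ vanishes at its zeros, with multiplicity. A minimal realization of $K$ is the required controller. ∎

The next lemma turns an irrational, possibly improper design into a rational loop. Call $\Theta$ *admissible* if it is real and analytic on $\overline{\mathbb C^+}$, $\operatorname{Re}\Theta\ge0$ there, and $\Theta(s)=o(s)$ along the ray $\arg s=\pi/4$.

**Lemma 2.5.** Let $\Theta$ be admissible. Let $R$ be real rational with $R(\infty)=1$, no zeros in $\overline{\mathbb C^+}$ and no poles on $i\mathbb R$. For $\omega\ge0$ define
$$\ell_\tau(\omega)=\log R(i\omega)+\Theta(i\omega)-\psi(i\tau\omega),$$
where $\log R(i\omega)$ is the continuous branch that vanishes at $\omega=\infty$. Suppose that for $\tau\in[a,b]$:

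(a) $\operatorname{Re}\ell_\tau(0)>0$;

(b) $\limsup_{\omega\to\infty}\max_\tau\operatorname{Re}\ell_\tau(\omega)<0$;

(c) $|\operatorname{Im}\ell_\tau(\omega)|<\pi$ whenever $\operatorname{Re}\ell_\tau(\omega)=0$.

Then $Rq$ is a loop for $[a,b]$ for some stable, strictly proper, real rational $q$ without zeros in $\overline{\mathbb C^+}$.

*Proof.* Let $R$ have $k$ poles in $\mathbb C^+$. By the argument principle and symmetry, $\operatorname{Im}\ell_\tau(0)=-k\pi$. Choose $\omega_0$ and $\kappa<1$ such that $|e^{\ell_\tau(\omega)}|\le\kappa^2$ for $\omega\ge\omega_0$ and all $\tau$.

By (c), the curve $\ell_\tau$ stays in $\mathbb C\setminus\{iy:|y|\ge\pi\}$. On this domain $\arg(1+e^\lambda)$ has a continuous branch. It is the principal value $\operatorname{Arg}(1+e^\lambda)$ for $\operatorname{Re}\lambda<0$, and it is $\operatorname{Im}\lambda+\operatorname{Arg}(1+e^{-\lambda})$ for $\operatorname{Re}\lambda>0$. So, by (a), the increment of $\arg(1+e^{\ell_\tau})$ over $[0,\omega_0]$ is
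$$k\pi+\operatorname{Arg}\big(1+e^{\ell_\tau(\omega_0)}\big). \tag{2.6}$$

Since $\Theta$ is admissible, its Herglotz representation is
$$\Theta(s)=\frac2\pi\int_0^\infty\frac{s\operatorname{Re}\Theta(i\omega)}{s^2+\omega^2}\,d\omega .$$
Define $\Theta_j$ by inserting a smooth compactly supported cutoff with values in $[0,1]$, equal to 1 on $[0,j]$. Then $\Theta_j$ is continuous on $\overline{\mathbb C^+}\cup\{\infty\}$ and $0\le\operatorname{Re}\Theta_j\le\operatorname{Re}\Theta$. Moreover $\Theta_j\to\Theta$ uniformly on bounded sets.

Approximate $e^{\Theta_j}$ uniformly by a real polynomial in $(1-s)/(1+s)$, and multiply by $1/(1+\varepsilon s)$. This gives a function $q$ of the stated type that is as close as we wish to $e^\Theta$ on $[0,i\omega_0]$ and satisfies $|q|\le\kappa^{-1}|e^\Theta|$ on $i\mathbb R$. Hence $|RqG_\tau|\le\kappa$ for $\omega\ge\omega_0$.

It follows that, for all $\tau\in[a,b]$, the function $1+RqG_\tau$ does not vanish on $i\mathbb R$. By (2.6) its argument increases by $k\pi$ over $[0,\infty)$. It has $k$ poles in $\mathbb C^+$ and tends to 1 at infinity, so it has no zeros. ∎

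## 3 Slit maps along the root locus

Let $t_0>0$ and let $\alpha:(t_0,\infty)\to(0,\pi/2)$ be a smooth function such that, for some constants $c_1,c_2>0$,
$$c_1\le\alpha(r)\nu(r)\le c_2\qquad\text{for all large }r. \tag{3.1}$$
For $t>t_0$ let $\Gamma_t=\{re^{i\alpha(r)}:r\ge t\}$. Let $D_t$ be the plane with $\Gamma_t$ and its three reflections in the coordinate axes removed. Put $W=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$, and let
$$\phi_t:W\to D_t,\qquad \phi_t(0)=0,\quad\phi_t'(0)>0,$$
be the conformal bijection.

By uniqueness, $\phi_t$ is odd and real. It maps $(0,1)$ onto $(0,\infty)$, the positive imaginary axis onto itself, and $Q$ onto $Q\setminus\Gamma_t$. By Carathéodory's theorem [11], its restriction to $Q$ extends continuously to the boundary in the sphere. The extension sends $1$ and $\infty$ to $\infty$, and it sends $(1,\infty)$ onto $\Gamma_t$. Points of $Q$ near $1$ are mapped between the real axis and $\Gamma_t$. Define
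$$T_t(\omega)=\frac{\phi_t(i\omega)}{i\omega},\qquad b_t=T_t(0)=\phi_t'(0),\qquad a_t=\lim_{\omega\to\infty}T_t(\omega).$$

**Lemma 3.1.**

(i) $T_t$ is positive and strictly decreasing on $[0,\infty)$, and $|\phi_t(s)|\le b_t|s|$ when $\arg s=\pi/4$.

(ii) If $\mathcal I=\infty$, then $a_t=0$.

(iii) If $\mathcal I<\infty$, then $a_t$ and $b_t$ are positive, continuous and strictly increasing in $t$, and tend to infinity. The ratio $b_t/a_t$ is nonincreasing and tends to 1.

(iv) If $\mathcal I<\infty$ and $\alpha(t)\to\pi/2$ as $t\downarrow t_0$, then $a_t\to0$ as $t\downarrow t_0$.

*Proof.* (i) Regard $\log(\phi_t(s)/s)$ as a function of $s^2$ in the upper half-plane. Its imaginary part is bounded, vanishes on $(-\infty,1)$, and equals $\arg\phi_t(r)>0$ at $r^2>1$. The Poisson formula gives
$$\log\frac{\phi_t(s)}{s}=\log b_t+\frac2\pi\int_1^\infty\frac{s^2}{r^2-s^2}\,\arg\phi_t(r)\,\frac{dr}r . \tag{3.2}$$
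For $s=i\omega$ the kernel is strictly decreasing in $\omega$. For $\arg s=\pi/4$ it has negative real part.

(ii) Let $g_t=\phi_t^{-1}$. We use Ahlfors' distortion theorem [1] in the following form. Suppose that a simply connected domain is mapped conformally onto a horizontal strip of width $\pi/2$. Suppose also that, for $x\ge x_0$, a vertical crosscut of length $l(x)$ at abscissa $x$ separates the two ends. Then on the crosscut at $x$ the real part of the map is at least $\frac\pi2\int_{x_0}^x dx'/l(x')-O(1)$.

Apply this to $\zeta\mapsto\log g_t(e^\zeta)$ on $\log(Q\setminus\Gamma_t)$. The crosscuts above the slit have length $l(x)=\pi/2-\alpha(e^x)$. Therefore
$$\log|g_t(ir)|\ge\log r+\frac2\pi\int_{2t}^r\alpha(\rho)\frac{d\rho}\rho-O(1).$$
By (3.1) the integral diverges. So $|g_t(ir)|/r\to\infty$, which means that $a_t=0$.

(iii) The function $U_t(\xi)=\arg\xi-\arg g_t(\xi)$ is bounded and harmonic in $Q\setminus\Gamma_t$. It vanishes on the axes and equals $\arg\xi$ on $\Gamma_t$. The maximum principle gives $0\le U_t\le\arg\xi$, and then $U_{t'}\le U_t$ for $t'>t$.

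For a nonnegative harmonic function $U$ that vanishes on the positive imaginary axis, put
$$\mathcal F(U)=-\int_0^\infty\partial_\theta U(re^{i\theta})\big|_{\theta=\pi/2}\,\frac{dr}r .$$
This functional is monotone in $U$. The Cauchy–Riemann equations for $\log(\xi/g_t(\xi))$ give $\mathcal F(U_t)=\log(b_t/a_t)$. Hence $b_t/a_t$ is nonincreasing.

Now consider
$$V_t(\xi)=\operatorname{Im}\frac2\pi\int_t^\infty\frac{\xi^2}{r^2-\xi^2}\,\frac{dr}{r\nu(r)} .$$
This is the bounded harmonic function in $Q$ with boundary values $1/\nu$ on $(t,\infty)$ and $0$ elsewhere.

Fix $t_1>t_0$. Since $\nu(r)\to\infty$, we have $\sup_{r\ge t_1}\alpha(r)<\pi/2$. So the harmonic measure of $[r,2r]$ in $Q$, seen from $re^{i\alpha(r)}$, has a positive lower bound for $r\ge t_1$. By (2.5) and (3.1) there is a constant $c_3$ such that $U_t\le c_3V_t$ on $\Gamma_t$ for all $t\ge t_1$. The same inequality then holds in $Q\setminus\Gamma_t$, and so
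$$\log\frac{b_t}{a_t}\le c_3\mathcal F(V_t)=\frac{2c_3}\pi\int_t^\infty\frac{dr}{r\nu(r)} .$$
Thus $a_t>0$ and $b_t/a_t\to1$.

The conformal radius of $W$ at $0$ is 2. The domains $D_t$ increase strictly with $t$, and $D_t$ contains the disc of radius $t$. By the Schwarz lemma, $b_t$ is strictly increasing and $b_t\ge t/2$. Hence $a_t$ also increases strictly to infinity.

By the Carathéodory kernel theorem [11], $\phi_t$ and $g_t$ depend continuously on $t$, locally uniformly. So $b_t$ is continuous. The integrand of $\mathcal F(U_t)$ is dominated by that of $\mathcal F(U_{t_1})$ for $t\ge t_1$, so $b_t/a_t$ is continuous too.

(iv) Suppose that $a_t\ge a_*>0$ for all $t$. Then the points $g_t(it_0)$ stay in the compact subset $[0,it_0/a_*]$ of $W$. Since $b_t\ge t_0/2$, Koebe's distortion and one-quarter theorems show that every $D_t$ contains a fixed disc centred at $it_0$. But the tip of $\Gamma_t$ tends to $it_0$, a contradiction. ∎

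We now specify the slit. For $\gamma>0$ let
$$\omega_\gamma=\sup\{\omega\ge0:\operatorname{Im}\psi(i\omega)\le\gamma\}>0.$$
By (2.3), $\operatorname{Im}\psi(ir)\ge\pi c(1)/2$ for $r\ge1$, so $\omega_\gamma$ is finite for small $\gamma$. By (2.5), $\operatorname{Im}\psi(ir)\ge\pi\nu(r)/12$, so $\omega_\gamma$ is finite for every $\gamma$ if $\mathcal I<\infty$.

For $r>\omega_\gamma$ there is a unique $\alpha_\gamma(r)\in(0,\pi/2)$ such that
$$\operatorname{Im}\psi\big(re^{i\alpha_\gamma(r)}\big)=\int_0^{\alpha_\gamma(r)}\operatorname{Re}\nu(re^{i\theta})\,d\theta=\gamma .$$
The function $\alpha_\gamma$ is smooth and tends to $\pi/2$ as $r\downarrow\omega_\gamma$. For large $r$, (2.5) gives
$$\min\{\gamma/2,\ \pi c(1)/6\}\le\alpha_\gamma(r)\nu(r)\le6\gamma .$$
So Lemma 3.1 applies with $\alpha=\alpha_\gamma$ and $t_0=\omega_\gamma$. For $\gamma=\pi$ the slit lies on the branch $\arg G=-\pi$ of the root locus of $G$.

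**Lemma 3.2.** Let $\omega_\gamma<t<\infty$ and $\alpha=\alpha_\gamma$. Then
$$\Theta_t(s)=\psi(\phi_t(s))-\frac\gamma\pi\log\frac{1+s}{1-s}$$
extends to an admissible function.

*Proof.* With the principal logarithm, $\Theta_t$ is real and analytic on $\overline{\mathbb C^+}\setminus[1,\infty)$. As $s$ approaches $(1,\infty)$ from above, $\operatorname{Im}\Theta_t\to\gamma-\gamma=0$. By reflection, $\Theta_t$ is analytic across $(1,\infty)$.

For $s\in Q$ near $1$ we have $0<\operatorname{Im}\psi(\phi_t(s))<\gamma$. So $\operatorname{Im}\Theta_t$ is bounded near $1$, and the singularity there is removable.

On $i\mathbb R$ we have $\operatorname{Re}\Theta_t\ge0$, and $\operatorname{Re}\Theta_t\to\infty$ as $s\to\infty$. Hence $\operatorname{Re}\Theta_t\ge0$ everywhere. The growth condition follows from $\psi(s)=o(s)$ and Lemma 3.1(i). ∎

## 4 ODE plant with one unstable pole

In this section $\mathcal I<\infty$ and $\alpha=\alpha_\pi$. By Lemma 3.1, $t\mapsto a_t$ is an increasing homeomorphism of $(\omega_\pi,\infty)$ onto $(0,\infty)$. So the relation
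$$\beta(a_t)=b_t \tag{4.1}$$
defines a continuous increasing function on $(0,\infty)$, and $\beta(x)>x$. It depends on the actuator only through one branch of its root locus.

By Lemma 3.2, the function
$$G(\phi_t(s))=\frac{1-s}{1+s}\,e^{-\Theta_t(s)}$$
is analytic on $\overline{\mathbb C^+}$, is bounded by 1, and has its only zero at $s=1$. Given $a>0$, put
$$\Phi_t(s)=G\big(\phi_t(as/a_t)\big).$$

**Lemma 4.1.** Let $L$ be a loop for $[a,b]$ and let $b_t/a_t\le b/a$. Then $-1/L(s)\ne\Phi_t(s)$ for all $s\in\mathbb C^+$. In particular, $a_t/a$ is not a pole of $L$.

*Proof.* For $\sigma\ge t$ and real $\omega$ we have
$$\Phi_\sigma(i\omega)=G_\tau(i\omega),\qquad \tau=\frac{a}{a_\sigma}T_\sigma\Big(\frac{a|\omega|}{a_\sigma}\Big)\in\Big(a,\frac{ab_\sigma}{a_\sigma}\Big]\subset[a,b]. \tag{4.2}$$
Put $\Phi_\infty=G_a$. By (4.2) and Lemma 3.1(iii), $\Phi_\sigma(i\omega)$ is continuous in $(\sigma,\omega)\in[t,\infty]\times\mathbb R$.

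Let $d(s)=\prod_j(s-s_j)/(s+1)$, where the $s_j$ are the finitely many poles of $L$ in $\overline{\mathbb C^+}$, repeated according to multiplicity. The functions $\Delta_\sigma=d+dL\Phi_\sigma$ are analytic on $\overline{\mathbb C^+}$. They tend to 1 at infinity, uniformly in $\sigma$.

By (4.2) they do not vanish on $i\mathbb R$. This includes any imaginary poles of $L$, where $dLG_\tau\ne0$. By the argument principle, the number of zeros of $\Delta_\sigma$ in $\mathbb C^+$ does not depend on $\sigma$. It is zero for $\sigma=\infty$. So $\Delta_t$ has no zeros, which is the claim. ∎

**Theorem 4.2.** Let Assumptions 2.1 and 2.2 hold, let $\mathcal I<\infty$, and let $P$ have a real pole $p>0$. If $[a,b]$ is tolerable, then
$$pb<\beta(pa). \tag{4.3}$$
Conversely, suppose that $p$ is simple, that it is the only pole of $P$ in $\mathbb C^+$, and that $P$ has no zeros in $\mathbb C^+$. Then (4.3) implies that $[a,b]$ is tolerable, with a strictly proper finite-dimensional controller.

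*Proof.* Suppose that $pb\ge\beta(pa)$, and choose $t$ with $a_t=pa$. Then $b_t/a_t\le b/a$. By Lemma 4.1, no loop for $[a,b]$ has a pole at $p$. By Lemma 2.4(i), the interval is not tolerable.

For the converse, it suffices by Lemma 2.4(ii) to find a real rational loop with a pole at $p$ and no poles or zeros on $i\mathbb R$. If $L(s)$ is a loop for $[pa,pb]$, then $L(s/p)$ is a loop for $[a,b]$. So we may take $p=1$.

By (4.3) and continuity there is a $t$ with $a_t<a<b<b_t$. Write $T=T_t$, and choose $0<\omega_1<\omega_2$ such that $T(\omega_1)>b$ and $T(\omega_2)<a$. Choose $c_4$ such that
$$|\operatorname{Im}\nu(ix)|\le c_4\operatorname{Re}\nu(ix)\qquad\text{for }x\in[a_t\omega_1,\,b_t\omega_2].$$
For $\eta>0$, the lead term $Y(s)=(s+\eta)/(1+\eta s)$ is bounded and has positive real part on $\overline{\mathbb C^+}$. Fix $\eta$ so small that $\operatorname{Im}Y(i\omega)>c_4\operatorname{Re}Y(i\omega)$ on $[\omega_1,\omega_2]$.

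We apply Lemma 2.5 with $R=(s+1)/(s-1)$ and $\Theta=\Theta_t+\varepsilon Y$. Since $\log R(i\omega)=i(2\arctan\omega-\pi)$,
$$\ell_\tau(\omega)=D+\varepsilon Y(i\omega)-i\pi,\qquad D=\psi(i\omega T(\omega))-\psi(i\omega\tau)=\int_{\omega\tau}^{\omega T(\omega)}\nu(ix)\frac{dx}x .$$

For $\omega\le\omega_1$ we have $T(\omega)>\tau$. So $\operatorname{Re}\ell_\tau>0$, and (a) holds.

For $\omega\ge\omega_2$, (2.4) gives $\operatorname{Re}D\le-c(a_t\omega_2)\log(a/T(\omega_2))<0$. So for small $\varepsilon$ the function $\operatorname{Re}\ell_\tau$ is uniformly negative on this range, and (b) holds.

For $\omega\in[\omega_1,\omega_2]$ we have $|\operatorname{Im}D|\le c_4|\operatorname{Re}D|$. If $\operatorname{Re}\ell_\tau(\omega)=0$, it follows that $|\operatorname{Im}D|\le c_4\varepsilon\operatorname{Re}Y<\varepsilon\operatorname{Im}Y$. Therefore
$$0<\operatorname{Im}\ell_\tau(\omega)+\pi<2\varepsilon\operatorname{Im}Y(i\omega),$$
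and (c) holds for small $\varepsilon$. Lemma 2.5 provides the loop. ∎

## 5 ODE plant with arbitrary poles and zeros

**Theorem 5.1.** Let Assumptions 2.1 and 2.2 hold. Every interval $[a,b]\subset(0,\infty)$ is tolerable if and only if at least one of the following holds:

(A) $P$ has no poles in $\mathbb C^+$;

(B) $P$ has no zeros in $\mathbb C^+$ and $\mathcal I=\infty$.

In these cases strictly proper finite-dimensional controllers suffice. In all other cases, for each $a>0$ the set of $b$ for which $[a,b]$ is tolerable is bounded.

*Proof.* Suppose that (A) holds. Let $m$ be the monic polynomial whose roots are the zeros of $P$ in $\mathbb C^+$. Since $|G_\tau|\le1$, the function $\varepsilon m(s)/(1+s)^{1+\deg m}$ is a loop for small $\varepsilon>0$. Lemma 2.4(ii) applies.

Suppose that (B) holds. Choose $\gamma\in(0,\pi)$ with $\omega_\gamma<\infty$, take $\alpha=\alpha_\gamma$ and fix $t>\omega_\gamma$. Let $p_j$ be the poles of $P$ in $\mathbb C^+$, repeated according to multiplicity. We apply Lemma 2.5 with
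$$R(s)=\frac{s+2}{s+1}\prod_j\frac{s+\bar p_j}{s-p_j},\qquad\Theta(s)=\Theta_t(\rho s), \tag{5.1}$$
where $\rho$ is large. Writing $x=|\phi_t(i\rho\omega)|$, we have
$$\ell_\tau(\omega)=\log R(i\omega)+\psi(ix)-\psi(i\tau\omega)-\frac{2i\gamma}\pi\arctan(\rho\omega).$$
Condition (a) holds because $\operatorname{Re}\ell_\tau(0)=\log2$. As $\omega\to\infty$ we have $x\to\infty$, and $x/\omega\to0$ by Lemma 3.1(ii). So (2.4) gives (b).

To prove (c) for large $\rho$, consider any sequence of triples $(\rho,\tau,\omega)$ with $\rho\to\infty$, $\tau\in[a,b]$ and $\operatorname{Re}\ell_\tau(\omega)=0$. Since $\operatorname{Re}\psi(ix)\ge0$, the function $\operatorname{Re}\ell_\tau$ is positive on an interval $[0,\omega_1]$ that is independent of $\rho$ and $\tau$. On each compact subinterval of $(0,\infty)$ it tends uniformly to infinity with $\rho$. Hence $\omega\to\infty$ and $x\to\infty$ along the sequence.

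Along the sequence we also have
$$\operatorname{Re}\psi(i\tau\omega)-\operatorname{Re}\psi(ix)=\log|R(i\omega)|\in(0,\,2/\omega^2).$$
By (2.4), $0<\log(\tau\omega/x)=O(\omega^{-2})$, so $\tau\omega-x\to0$. Since $\psi'$ is bounded, $\operatorname{Im}\ell_\tau(\omega)\to-\gamma$. Thus (c) holds for all large $\rho$. Lemmas 2.5 and 2.4(ii) show that $[a,b]$ is tolerable.

It remains to prove the following. If $P$ has a pole $p\in\mathbb C^+$ and, for some $a$, the interval $[a,j]$ is tolerable for all large integers $j$, then (B) holds.

Let $L_j$ be the loops given by Lemma 2.4(i), and put $f_j=-1/L_j$. Then $f_j(p)=0$, and $f_j$ never equals $G_\tau$ in $\mathbb C^+$ for $\tau\in[a,j]$. (This is the avoidance form of simultaneous stabilization; see [4].) The values of $G_a$, $G_{2a}$ and $G_{3a}$ are distinct at each point of $\mathbb C^+$. Apply Montel's theorem to the cross-ratio of $f_j$ with these three functions. It gives a subsequence converging locally uniformly, in the spherical metric, to a meromorphic function $f$ with $f(p)=0$.

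Suppose that $f\not\equiv0$. Take a small closed disc about $p$ on which $f$ is analytic and on whose boundary $f\neq0$. Since $G_\tau\to0$ there as $\tau\to\infty$, we can fix $\tau\ge a$ such that $|G_\tau|<|f_j|$ on the boundary for all large $j$. By Rouché's theorem $f_j-G_\tau$ has a zero, which is a contradiction.

So $f\equiv0$. Since $f_j=\infty$ at the zeros of $P$, there are no such zeros in $\mathbb C^+$.

Finally, suppose that $\mathcal I<\infty$. Take $\alpha=\alpha_\pi$ and fix $t>\omega_\pi$. By Lemma 4.1, $f_j-\Phi_t$ has no zeros in $\mathbb C^+$ for large $j$. Its limit $-\Phi_t$ has an isolated zero at $a_t/a$. This contradicts Hurwitz's theorem, so $\mathcal I=\infty$. ∎

In (2.1) the factor $1/\tau$ multiplies both $A$ and $B$. This is what happens when the diffusivity of a PDE with Dirichlet boundary control changes. The perturbation in [10] leaves $B$ fixed:
$$\dot z=(1+\delta)Az+Bu. \tag{5.2}$$
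With $\tau=1/(1+\delta)$, its transfer function is $\tau G(\tau s)$. For actuators of the form (2.2), the same integral decides the question.

**Proposition 5.2.** Let Assumptions 2.1 and 2.2 hold, with $G$ of the form (2.2) and having at least two factors. Let $P$ have a pole in $\mathbb C^+$ and no poles or zeros on $i\mathbb R$. For the actuator (5.2), every compact interval of values $\delta\in(-1,\infty)$ admits a common stabilizing controller if and only if (B) holds.

*Proof.* In this proof $G_\tau(s)=\tau G(\tau s)$. Lemma 2.4 remains valid, because the step that uses the arc $J$ is not needed.

Suppose that (B) holds. Write $G=G^\flat/(1+s/\lambda_1)$, so that
$$G_\tau(s)=\frac{\lambda_1}{s+\lambda_1/\tau}\,G^\flat(\tau s).$$
The function $G^\flat$ has the form (2.2). Its slope function is smaller than $\nu$ on $(0,\infty)$, so its integral also diverges. Put $\mu=2\lambda_1/a$ and
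$$R_\tau(s)=\frac{s+\mu}{s+\lambda_1/\tau}\prod_j\frac{s+\bar p_j}{s-p_j}.$$
Uniformly in $\tau\in[a,b]$, we have $|R_\tau(0)|\ge2$, $\log R_\tau(i\omega)\to0$ and $0<\log|R_\tau(i\omega)|=O(\omega^{-2})$.

So the proofs of Lemma 2.5 and of case (B) apply with $G^\flat$ and $R_\tau$ in place of $G$ and $R$. They give one $q$ such that $1+R_\tau(s)q(s)G^\flat(\tau s)$ has no zeros in $\overline{\mathbb C^+}$ for any $\tau\in[a,b]$. After filtering, the function
$$\frac{s+\mu}{\lambda_1}\,q(s)\prod_j\frac{s+\bar p_j}{s-p_j}$$
is the required loop.

Conversely, define $f_j$ as in the proof of Theorem 5.1. The functions $G_a,G_{2a},G_{3a}$ now take distinct values outside a discrete set, and a subsequence of $f_j$ converges outside that set. Choose $\tau\in\{a,2a\}$ such that the limit is not $G_\tau$. The functions $1/(f_j-G_\tau)$ are analytic in $\mathbb C^+$ and converge to a finite limit outside the discrete set. By the maximum principle they converge everywhere, and hence so does $f_j$.

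Since (2.2) has at least two factors, $G_\tau\to0$ locally uniformly in $\mathbb C^+$ as $\tau\to\infty$. As before, $f_j\to0$ and $P$ has no zeros in $\mathbb C^+$.

Suppose that $\mathcal I<\infty$. Then $\nu(r)\to\infty$. By (2.5), for large $r$ the equation
$$\int_0^{\alpha(r)}\big(\operatorname{Re}\nu(re^{i\theta})-1\big)\,d\theta=\pi$$
has a unique solution in $(0,\pi/6)$. This solution is smooth and satisfies (3.1). The function $\xi G(\xi)$ is real on the corresponding slit, is bounded on $\overline{\mathbb C^+}$, and tends to zero at infinity.

Redefine $\Phi_t(s)=\xi G(\xi)/s$, where $\xi=\phi_t(as/a_t)$. By reflection, $\Phi_t$ is analytic on $\overline{\mathbb C^+}$. It vanishes at $a_t/a$, is $O(1/|s|)$ uniformly in $t$, and satisfies (4.2). So the proof of Lemma 4.1 applies, and Hurwitz's theorem again gives a contradiction. ∎

## 6 Illustrative examples

**Example 6.1.** Consider the heat actuator of [7], [14]:
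$$\tau z_t=z_{xx}\ \text{ on }(0,1),\qquad z_x(0,t)=0,\qquad z(1,t)=u(t),$$
with output $z(0,t)$. Let $z_k$ be the coefficients of $z$ in the basis $\sqrt2\cos\mu_kx$, where $\mu_k=(k-\frac12)\pi$. We use the state space with squared norm $\sum_k|z_k|^2/\mu_k$. There the normalized control and observation coefficients both have modulus $\sqrt{2\mu_k}$, so $B$ and $C$ are admissible by the Carleson measure criterion [5]. The actuator is an RLS with $G(s)=1/\cosh\sqrt s$.

This function has the form (2.2) with $\lambda_k=\mu_k^2$. Since $\nu(r)=\frac12\sqrt r\tanh\sqrt r$, we have $\mathcal I<\infty$. We claim that
$$\beta(x)=(\sqrt x+4)^2. \tag{6.1}$$

We have $\psi(s)=\sqrt s+\log(1+e^{-2\sqrt s})-\log2$. So $\operatorname{Im}\psi=\pi$ on the curve $s=(x+i\pi)^2$, $x\ge\pi$. This curve starts at $2\pi^2i$, runs in $Q$, and meets every circle $|s|=r$ with $r>2\pi^2$. Hence $\omega_\pi=2\pi^2$, and $\operatorname{Im}\sqrt\xi=\pi$ on $\Gamma_t$.

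Let $h=\sqrt{\phi_t(s)/s}$, regarded as a function of $s^2$ in the upper half-plane. By (3.2), $0<\arg h<\pi/4$. The boundary values of $\operatorname{Im}h$ are $0$ on $(-\infty,1)$ and $\pi/\sqrt r$ at $r^2>1$.

The Herglotz representation of $h$ has no linear term, because $h$ is bounded on the negative axis. It has no atom at $1$, because an atom would force $\arg h\to\pi/2$ along the vertical approach to $1$. Therefore
$$h=\sqrt{b_t}+2\int_1^\infty\frac{s^2}{r^2-s^2}\,\frac{dr}{r^{3/2}} .$$
Letting $s\to i\infty$ gives $\sqrt{a_t}=\sqrt{b_t}-4$, which proves (6.1). For $|s|<1$ the same formula reads $h=\sqrt{a_t}+4\sum_{n\ge0}s^{2n}/(4n+1)$. So $\Phi_t$ with $a_t=pa$ is the function (1.1).

Now let the plant have exactly one pole $p$ in $\mathbb C^+$, which is simple, and no zeros there. By Theorem 4.2,
$$\boxed{\ [a,b]\text{ is tolerable}\iff\sqrt b-\sqrt a<\frac4{\sqrt p}\ }$$
For a rod of length $l$ with diffusivity in $[\kappa_1,\kappa_2]$, the condition is $\kappa_1^{-1/2}-\kappa_2^{-1/2}<4/(l\sqrt p)$.

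Each finite partial product of (2.2) has bounded $\nu$. For such a model of the rod and the same plant, Theorem 5.1 makes every interval tolerable. Thus none of these models exhibits the limitation, although they converge to $G$ uniformly on $\overline{\mathbb C^+}$.

**Example 6.2.** Let (2.2) be an infinite product, and let $P$ have at least one pole and no zeros in $\mathbb C^+$.

Suppose that $\lambda_k\ge\varepsilon e^{\varepsilon k}$ for some $\varepsilon>0$. Then $\nu(r)\le\sum_k\min\{1,r/\lambda_k\}=O(\log r)$. So $\mathcal I=\infty$, and every interval is tolerable.

Suppose instead that $\lambda_k=O(\exp k^\theta)$ for some $\theta\in(0,1)$. Then $\nu(r)\ge\frac12\#\{k:\lambda_k\le r\}$ grows at least like $(\log r)^{1/\theta}$. So $\mathcal I<\infty$, and for each $a$ the tolerable values of $b$ are bounded. This covers the quadratic eigenvalue growth of one-dimensional diffusion with variable coefficients.

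Infinite relative degree is therefore not by itself an obstruction. What matters is how densely the actuator poles are spaced.

**Example 6.3.** In [10, Example 5.1], a harmonic oscillator is driven by a heat equation with Neumann control. Under the perturbation (5.2), the transfer function of that cascade is
$$\frac1{s(s^2+1)}\,G(\tau s),\qquad G(s)=\frac{\sqrt s}{\sinh\sqrt s},\qquad \tau=\frac1{1+\delta}.$$
Here $G$ has the form (2.2), and the rational factor has no poles in $\mathbb C^+$. The cascade is stabilizable and detectable, since its three unstable eigenvalues are simple and appear as poles. So the construction in case (A) gives, for every compact range of $\delta>-1$, one finite-dimensional stabilizing controller. This holds even if the actuator phase at the oscillator frequency varies through many full turns over the range.

## 7 Conclusions and future work

For low-pass actuators, we have shown when the restriction to limited errors in the time scale is unavoidable under LTI output feedback. The answer depends only on whether the plant has poles and zeros in the open right half-plane, and on the integral $\mathcal I$. When $\mathcal I<\infty$ and the plant has one simple pole and no zeros there, one branch of the root locus determines the tolerable intervals exactly. In both results finite-dimensional controllers achieve everything that regular linear controllers can.

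Several questions remain. We have not found the exact intervals for plants with several unstable poles or with unstable zeros, nor for the perturbation (5.2). Our constructions give no bound on the controller order or on the closed-loop sensitivity near the limit (4.3). It would also be useful to treat multi-input actuators, and actuators with resonances, whose gain is not monotone.
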